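# The complexity of predicting the monotonic build-up simplex algorithm on network flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The monotonic build-up simplex algorithm (MBU SA) repairs one dual infeasible variable in each phase. On maximum flow problems no other variable can become dual feasible before the phase ends. With general costs this can happen, and the algorithm never forgets such an event. We determine how much this memory can compute.

With lexicographic tie-breaking and any polynomial-time rule for the driving variable, the bases visited and the solution returned can be predicted in $\mathrm{P^{NP}}$. For the least-index and most-negative rules, prediction is $\mathrm{P^{NP}}$-complete, already for uncapacitated minimum cost flows with three dual infeasible arcs at the start. Deciding whether some choice of driving variables finishes within a given number of phases is $\Sigma_2^p$-complete. In contrast, driving the least infeasible variable makes the visited bases and the solution predictable in polynomial time on totally unimodular problems.

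**Keywords:** minimum cost flow problem; pivot algorithm; MBU algorithm; polynomial hierarchy

## 1. Introduction

The MBU SA of Anstreicher and Terlaky [2] chooses a dual infeasible *driving variable* and pivots until that variable can enter the basis without destroying the dual feasibility of any other. Illés and Molnár-Szipai [7] proved that a variant with distance labels solves the maximum flow problem in $2|V||E|^2$ pivots, and asked about minimum cost flows.

Their analysis treats the phases separately. Within a phase all pivots but the last are dual degenerate, so the set of dual feasible arcs stays the same. With general costs, an arc may become dual feasible in the middle of a phase. The build-up property then protects it for the rest of the run, and this changes the later pivots. We ask how hard these side effects make it to predict the algorithm.

Prediction has been studied for other pivot algorithms. Zadeh [12] constructed exponentially long runs on networks. Disser and Skutella [4] showed that it is NP-hard to tell whether the network simplex algorithm with Dantzig's rule, or the successive shortest path algorithm, ever uses a given arc. They also asked how hard it is to predict which optimum the simplex algorithm returns.

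Adler, Papadimitriou and Rubinstein [1] introduced the *path problem*: does a given basis occur in the run? They constructed a rule for which it is PSPACE-complete, conjectured the same for essentially all known deterministic rules, and showed that it is in P for the shadow vertex rule. Fearnley and Savani [5] proved that basis entry and the final solution are PSPACE-complete to predict for Dantzig's rule.

We show that the MBU SA with lexicographic tie-breaking lies between these extremes. For the least-index and most-negative rules its path problem is $\mathrm{P^{NP}}$-complete. It is therefore not in P unless $\mathrm P=\mathrm{NP}$, and not PSPACE-complete unless $\mathrm{PSPACE}=\mathrm{P^{NP}}$. To our knowledge, no established pivot algorithm was known to behave in this way. The same classification holds for predicting which of two optimal flows is returned. We also give driving rules for which the path problem is in P, and show that minimizing the number of phases is $\Sigma_2^p$-complete.

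Several ingredients come from earlier work. The parametric reading of a phase is classical (see [2, 11]), and [1] observed that membership in a parametric path is easy to test. Simulating circuits by geometrically decreasing flows goes back to Goldschlager, Shaw and Staples [6]. Our counter is a version of the doubling construction of [12, 4], and an arc that detects a solution appears in [4]. The new ingredient is the use of dual infeasible arcs as memory cells, one of which can disable another.

Section 2 describes the algorithm and the prediction problems. Section 3 compares the algorithm with the parametric simplex method and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 contains remarks and open questions.

## 2. Preliminaries

Consider the linear program
$$\min\{c^Tx : Ax=b,\ x\ge 0\}$$
with rational data, where $A$ has $m$ independent rows and columns $a_1,\dots,a_n$. The tableau of a basis $B$ has entries $\bar a_{ij}$, $\bar b_i$ and reduced costs $\bar c_j$. Its rows are indexed by the basic variables.

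We call a variable *awake* if $\bar c_j\ge0$ and *dormant* otherwise. The set of awake variables is $W(B)$, and it contains $B$. The primal MBU SA is the following.

1. Start from a given primal feasible basis.
2. If no variable is dormant, stop. Otherwise choose a dormant driving variable $p^*$.
3. Choose $q$ minimizing $\bar b_q/\bar a_{qp^*}$ subject to $\bar a_{qp^*}>0$ and $\bar b_q\ge0$. If there is none, report unboundedness. Put $\vartheta_1=-\bar c_{p^*}/\bar a_{qp^*}$.
4. Choose an awake $p$ with $\bar a_{qp}<0$ minimizing $\bar c_p/|\bar a_{qp}|$. Let $\vartheta_2$ be the minimum, or $\infty$ if there is no candidate.
5. If $\vartheta_2<\vartheta_1$, replace $q$ by $p$ and go to step 3. Otherwise replace $q$ by $p^*$ and go to step 2.

The pivots with one driving variable form a *phase*. The *level* $\theta$ is $0$ at the start of a phase, and afterwards it is the latest minimum in step 3. Let $x^B(\theta)$ be the solution of $Ax=b$ in which $x_{p^*}=\theta$ and all other nonbasic variables are zero.

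The program is *primal nondegenerate* if every feasible solution has at least $m$ positive coordinates. It is *nondegenerate* if, in addition, no basis has a nonbasic variable with zero reduced cost. In that case the ratio tests have no ties. We recall the basic properties of the algorithm [2].

**Lemma 1.** *In every run of the MBU SA:*

*a) awake variables stay awake, and $p^*$ stays dormant until it enters;*

*b) the level does not decrease within a phase, $x^B(\theta)$ is feasible at the current level, and the phase ends with a primal feasible basis unless it reports unboundedness;*

*c) if the program is primal nondegenerate, the level increases strictly and the run is finite.*

Proof: With $\vartheta=\min(\vartheta_1,\vartheta_2)$, a pivot performs the update
$$\bar c_j\ \leftarrow\ \bar c_j+\vartheta\,\bar a_{qj}.\tag{1}$$
Together with step 4, this gives a).

If $x^B(\theta)\ge0$, then $\bar a_{ip^*}>0$ implies $\bar b_i\ge0$. So step 3 finds the largest $\theta'$ with $x^B(\theta')\ge0$. This vector has $x_q=0$. Hence it equals $x^{B'}(\theta')$ for the new basis $B'$ if $p$ enters, and it is the basic solution of $B'$ if $p^*$ enters. This gives b).

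In case c) the first ratio of a phase is positive. After $p$ enters, it is the only basic variable vanishing at $\theta'$, and it grows with $\theta$. So the next ratio is larger, and no basis repeats within the phase. ■

A *driving rule* makes the choice in step 2. We allow any polynomial-time function of the program and of the bases at which the phases so far began. The *least-index rule* takes the first dormant variable. The *most-negative rule* takes one with the smallest $\bar c_j$.

A new *stage* begins whenever a phase begins or $W(B)$ grows. Each stage wakes a variable or ends the run, so there are at most $n$ stages. Suppose a stage begins at $B_0$, and put $W=W(B_0)$. *Lexicographic tie-breaking* chooses $q$ and $p$ during this stage according to the perturbed data
$$\tilde b=b+A_{B_0}(\varepsilon,\dots,\varepsilon^m)^T,\qquad \tilde c_j=c_j+\varepsilon^j\quad(j\in W\setminus B_0),$$
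where $\varepsilon>0$ is small and the other costs are unchanged. Dormancy and the comparison in step 5 use the original data. All tests are signs of polynomials in $\varepsilon$ with coefficients of polynomial size, so a rational $\varepsilon$ of polynomial size suffices.

For a fixed driving rule we study three problems. Each takes a program and a primal feasible starting basis as part of its input.

- **Path:** does the run visit a given basis $B^*$?
- **Entry:** does a given variable ever enter the basis?
- **Output:** is a given variable positive in the optimal solution returned?

The class $\mathrm{P^{NP}}$ is polynomial time with an NP oracle, and $\Sigma_2^p=\mathrm{NP^{NP}}$. Hardness refers to polynomial-time many-one reductions.

## 3. Comparison with the parametric simplex method

Fix a stage with first basis $B_0$, awake set $W$ and driving variable $p^*$. Consider the parametric program
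$$\min\{\tilde c_W^Tx_W : A_Wx_W=\tilde b-\theta a_{p^*},\ x_W\ge0\}.\tag{2}$$
For a basis $B\subseteq W$, let $I(B)$ be the interval of those $\theta$ for which $B$ is feasible in (2). Let $\rho(B)\le\infty$ be its right endpoint.

Let $\mathcal P$ consist of the bases that are dual feasible in (2), have an interval with nonempty interior, and satisfy $\rho(B)\ge\rho(B_0)$. Call $B\in\mathcal P$ *terminal* if $W(B)\ne W$, or step 3 finds no row at $B$, or $\vartheta_1\le\vartheta_2$ at $B$. Both membership in $\mathcal P$ and terminality can be tested in polynomial time.

**Lemma 2 (Stage lemma).** *Assume lexicographic tie-breaking, and order $\mathcal P$ by $\rho$. The stage follows $\mathcal P$ from $B_0$ to its first terminal member. Moreover, $\bar c_{p^*}$ is nondecreasing along the whole of $\mathcal P$.*

Proof: A nonbasic reduced cost in (2) is the cost of a nonzero vector in the kernel of $A_W$. Such a vector has a nonzero coordinate outside $B_0$, so its perturbed cost is nonzero. Since $A_B^{-1}A_{B_0}$ is invertible, no basic variable of (2) vanishes identically, and no two vanish at the same $\theta$.

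It follows that for $B\in\mathcal P$ and $\theta$ inside $I(B)$, the optimum of (2) is unique and has support $B$. Thus the intervals of different members have disjoint interiors. By Lemma 1, $B_0\in\mathcal P$.

Apply steps 3 and 4 at $B\in\mathcal P$, taking candidates from $W$ only. If there is no row, then $\rho(B)=\infty$. If there is no candidate, row $q$ shows that (2) is infeasible beyond $\rho(B)$. Otherwise, as in Lemma 1, replacing $q$ by $p$ gives a member of $\mathcal P$ whose interval begins at $\rho(B)$.

These pivots, started at $B_0$, therefore cover all remaining feasible values of $\theta$, and so they list all of $\mathcal P$ in order. By (1), none of them decreases $\bar c_{p^*}$. The MBU SA makes the same pivots until it reaches a terminal member. The last member of $\mathcal P$ is terminal. ■

The MBU SA thus differs from a parametric method in one respect: it switches to a new parametric program when a variable wakes. An NP oracle can locate these switches.

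**Theorem 1.** *For every driving rule, with lexicographic tie-breaking, Path, Entry and Output are in $\mathrm{P^{NP}}$.*

Proof: The question "is there a terminal $B\in\mathcal P$ with $\rho(B)\le\lambda$?" is in NP. Finite endpoints are rationals of polynomial size. Binary search, followed by a search for the witness, therefore finds the first terminal member with polynomially many queries. After at most one explicit pivot we know how the next stage begins.

Repeating this at most $n$ times gives the first and last bases of all stages, and the output. By Lemma 2 we can then test in polynomial time whether a given basis is visited. Entry takes one further NP query per stage. ■

Some driving rules prevent the switches altogether. For a set $U$ of variables, let $\mathrm{opt}(U)$ be the optimal value of the program restricted to $U$.

**Theorem 2.** *With lexicographic tie-breaking, Path and Output are in P in each of the following cases:*

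*a) only one variable is dormant at the start;*

*b) $A$ is totally unimodular, and the rule drives a dormant variable with the smallest $|\bar c_j|$;*

*c) the program is primal nondegenerate, and the rule drives a dormant $j$ with the largest $\mathrm{opt}(W\cup\{j\})$, that is, with the least improvement.*

Proof: We first show that no variable wakes before the last pivot of a phase. Case a) is clear.

In case b) we have $\bar a_{qp^*}=1\ge\bar a_{qj}$. By (1), every dormant $j$ keeps $\bar c_j\le\bar c_{p^*}<0$ until $p^*$ enters.

In case c), suppose that $B$ is the first basis at which some $j$ wakes while $p^*$ is dormant. Let $\zeta$ be the objective value of its basic solution. Weak duality gives $\mathrm{opt}(W\cup\{j\})\ge\zeta$. On the other hand, $x^B(\theta)$ is feasible and $\theta>0$, so
$$\mathrm{opt}(W\cup\{p^*\})\le\zeta+\theta\,\bar c_{p^*}<\zeta.$$
This contradicts the choice of $p^*$.

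Each phase is therefore a single stage. By Lemma 2, its terminal basis is the last member of $\mathcal P$ with $\bar c_{p^*}<0$. Bisection on $\theta$ finds this basis, solving (2) at each step. The rest is as in Theorem 1. ■

In a maximum flow problem every dormant variable has reduced cost $-1$. So in the setting of [7], every driving rule is of type b).

A second dormant variable adds only a limited amount of difficulty.

**Proposition 1.** *On nondegenerate programs with two dormant variables at the start, Path can be decided in polynomial time with one NP query.*

Proof: By nondegeneracy, Lemma 2 holds with $\varepsilon=0$ and $\theta\ge0$. Let $p^*$ be driven first, and let $e$ be the other dormant variable. A *trigger* is a member of the first sequence $\mathcal P$ at which $p^*$ is dormant and $e$ is awake. We distinguish cases by the variables dormant at $B^*$.

- If both are dormant, $B^*$ is visited exactly when it belongs to $\mathcal P$ and no trigger precedes it.
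- If only $p^*$ is dormant, $B^*$ is visited exactly when it is optimal on a nontrivial interval for (2) with $W\cup\{e\}$ in place of $W$, and some trigger $B$ has $\rho(B)\le\rho(B^*)$.
- If only $e$ is dormant, $B^*$ is visited exactly when there is no trigger and $B^*$ lies on the run started from the unique optimal basis of the program without $e$. The latter condition is covered by Theorem 2a).
- If neither is dormant, $B^*$ is visited exactly when it is primal feasible, since it is then the unique optimal basis.

Any other $B^*$ is not visited. ■

## 4. Proving completeness

We first build networks whose node potentials evaluate a circuit. One phase then sweeps the input of this circuit through exponentially many values, while dormant arcs record what happens. The main lemma describes a race between two such arcs.

A *circuit* has input nodes $o,g$ and gates $v_1,\dots,v_N$. Each gate is a minimum or a maximum of two terms $u+\gamma$, where $u$ is an earlier node and $\gamma$ is an integer. We also fix $J=2^r$ with $r\ge2$. The corresponding uncapacitated network is as follows.

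- A minimum gate $v_i$ has demand $\beta_i=4^{N-i}$. For each term $u+\gamma$ it *owns* an arc $(u,v_i)$ of cost $\gamma$.
- A maximum gate $v_i$ has supply $\beta_i$. For each term $u+\gamma$ it owns an arc $(v_i,u)$ of cost $-\gamma$.
- Node $g$ has supply $4^N$, and node $o$ balances the total.
- There are two arcs from $g$ to $o$: the arc $d_0$ of cost $0$ and the arc $d$ of cost $-(4J-\frac12)$.

Number the arcs from $1$, with $d$ first and $d_0$ last. Add $2^{-i}/100$ to the cost of arc $i$, except for $d_0$. We normalize the potentials by $\pi_o=0$ and write $\bar c_{uv}=c_{uv}+\pi_u-\pi_v$.

**Lemma 3 (Circuit lemma).** *Every feasible flow is positive on one of $d_0,d$ and on an arc owned by each gate. The feasible bases are exactly the choices of one arc from each of these $N+1$ pairs. The problem is bounded and nondegenerate.*

Proof: Let $X_i$ be the total flow on the arcs owned by $v_i$, and put $S_i=X_i+\dots+X_N$. All other arcs at $v_i$ are owned by later gates, so conservation gives $|X_i-\beta_i|\le S_{i+1}$.

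Downward induction now gives $S_{i+1}\le\beta_i/2$, then $X_i\ge\beta_i/2$ and $S_i\le2\beta_i$. In particular $S_1<4^N$, so $d_0$ or $d$ carries flow. This proves boundedness and primal nondegeneracy. Any choice of one arc per pair is a spanning tree, and the same induction shows that its flow is positive.

Finally, the signed cost of a cycle is a multiple of $\frac12$ plus a nonzero number of absolute value below $1/100$. So no nonbasic reduced cost vanishes. ■

Put $\sigma=\pi_g/2$, and call $\pi_v-\sigma$ the *value* of $v$. Thus $g$ has value $\sigma$ and $o$ has value $-\sigma$. An arc owned by a minimum gate is awake exactly when the value of the gate is at most the corresponding term. For a maximum gate the inequality is reversed. The arc $d$ has zero reduced cost at
$$\sigma_{\rm end}=2J-\tfrac14-\tfrac1{400}.$$

In some minimum gates we declare the second arc to be a *latch*. All other gate arcs are *ordinary*. The starting basis consists of $d_0$ and, for each gate in turn, its best ordinary arc at $\sigma=0$. Then $d_0$ and all ordinary arcs are awake. In our instances the latches, like $d$, will be dormant at the start.

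**Lemma 4 (Sweep lemma).** *Every run from this basis has the following properties.*

*a) The arc $d$ wakes only through its own phase. Before that phase $\sigma=0$, and after it $\sigma=\sigma_{\rm end}$. During it no potential decreases.*

*b) Every gate that does not own the driving arc equals the minimum or maximum of the terms of its awake arcs. A latch that is not being driven can wake only at a basis where its term is at least the ordinary term of its gate.*

*c) Let $0<\sigma^*\le\sigma_{\rm end}$, and let $B$ be the last basis in the phase of $d$ with $\sigma<\sigma^*$. Evaluate the circuit at $\sigma^*$, using only the arcs awake at $B$. If a dormant latch has positive reduced cost under these potentials, it is awake at the next basis.*

Proof: The flow $x^B(\theta)$ is feasible, and its support consists of basic arcs and the driving arc. By Lemma 3, every pair that does not contain the driving arc contains a basic arc.

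Outside the phase of $d$, therefore, $d_0$ or $d$ is basic. If $d_0$ is basic, then $\sigma=0$ and $d$ is dormant. A variable that wakes without being driven is nonbasic at that moment, so $d$ cannot wake in this way. Once $d$ is awake, $d_0$ has positive reduced cost, so $d$ is basic.

In the phase of $d$, the leaving arc separates $o$ from $g$ in the tree. The pivot raises the potentials on the side of $g$ by $\vartheta$ and leaves the others unchanged. This proves a).

In b), the awake arcs of a gate bound its value, and a basic arc attains the bound. A latch is nonbasic when it wakes without being driven, so at that moment its gate equals the ordinary term.

For c), let $B'$ be the next basis. Take the convex combination of the potentials of $B$ and $B'$ that has $\sigma=\sigma^*$. It is dual feasible on $W(B)$ and tight on $B\cap B'$. The flow at which the pivot takes place is supported on $(B\cap B')\cup\{d\}$, so every gate owns an arc of $B\cap B'$. Hence this combination is the circuit evaluation in question. The reduced cost of the latch is affine along the segment, negative at $B$ and positive at $\sigma^*$. So it is positive at $B'$. ■

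From now on we calculate with the unperturbed constants. Minima and maxima do not amplify errors, so the perturbation changes each value by less than $1/100$. We also round $\sigma_{\rm end}$ to $2J-\frac14$. In the sign tests below the total error is less than $1/20$, while the margin is at least $\frac12$.

Divide $[0,2J]$ into the *cells* $[2j,2j+2]$, for $j=0,\dots,J-1$. Let $\mu(\sigma)$ be the distance from $\sigma$ to the nearest even integer. For a Boolean function $C$ of the cell number, define the *signal* $[C](\sigma)$ to be $\mu(\sigma)$ on cells where $C$ is true and $-\mu(\sigma)$ on the others. Minimum and maximum act on signals as AND and OR.

**Lemma 5 (Signal lemma).** *Given a Boolean circuit for $C$, we can construct in polynomial time a circuit without latches that has nodes with values $[C]$ and $-[C]$ on $[0,2J]$.*

Proof: Both $\sigma$ and $-\sigma$ are available. We compute every function together with its negative, using $-\min(u,v)=\max(-u,-v)$. This allows minima, maxima, negation, absolute values and integer shifts. Put
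$$\ell_1=\sigma-2^r,\qquad \ell_{i+1}=|\ell_i|-2^{r-i}\quad(1\le i<r).$$
Then $|\ell_i|\le2^{r-i+1}$, and on each cell $\ell_i$ equals $\pm\sigma$ plus an even integer. Hence $|\ell_i|\ge\mu$, the sign of $\ell_i$ is constant inside each cell, and $\mu=1-\big||\ell_r|-1\big|$.

The signs determine the cell. Indeed, at its centre $\ell_r=\pm1$, and $\ell_i=\pm(\ell_{i+1}+2^{r-i})$ recovers $\sigma$. So $C$ is computed from these signs by a Boolean circuit of polynomial size.

Feed $\ell_1,\dots,\ell_r$ into that circuit, replacing AND, OR and NOT by minimum, maximum and negation. Inside each cell the result $L$ has the correct sign, and $|L|\ge\mu$. Therefore $[C]=\max(-\mu,\min(\mu,L))$. ■

Now let $C_1$ and $C_2$ be Boolean functions that are never true on the same cell. Assume that $C_1$ is true somewhere and that both are false on the last cell. With $F=[C_1]$ and $G=[C_2]$, add the gates
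$$y=\min(-F,\ F-1),\qquad z=\min(-G,\ y-1).$$
Their second arcs are latches, called $e_1$ and $e_2$. While dormant and not driven, they have reduced costs
$$\bar c(e_1)=2F-1,\qquad \bar c(e_2)=y+G-1.\tag{3}$$
Both equal $-1$ at the start. So the dormant arcs at the start are exactly $d$, $e_1$ and $e_2$.

**Lemma 6 (Main lemma).** *Suppose that $d$ is driven first. At the end of its phase $e_1$ is awake. The latch $e_2$ is still dormant if and only if the first cell on which $C_1$ or $C_2$ is true satisfies $C_1$.*

Proof: At the centre of a cell satisfying $C_1$, we have $2F-1=1$. By Lemma 4c), $e_1$ is awake at every basis whose $\sigma$ is at least this centre. Let $\sigma^*$ be the centre of the first cell satisfying $C_1$ or $C_2$.

*Case a: this cell satisfies $C_1$.* For $\sigma<\sigma^*$ we have $G=-\mu$ and $y\le-F\le\mu$. Hence $y+G-1\le-1$.

For $\sigma\ge\sigma^*$ the latch $e_1$ is awake, so $y\le F-1$. The two functions are never true together, so $F+G\le0$. Hence $y+G-1\le-2$. By (3) and Lemma 4b), $e_2$ never wakes in this phase.

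*Case b: this cell satisfies $C_2$.* For $\sigma\le\sigma^*$ we have $F=-\mu$, so $e_1$ stays dormant. Evaluating at $\sigma^*$ without $e_1$ gives $y=G=1$, and so $y+G-1=1$. By Lemma 4c), $e_2$ wakes. ■

We reduce from the following problem, which Krentel [9] proved $\mathrm{P^{NP}}$-complete. Given a formula $\psi(\xi_1,\dots,\xi_k)$, decide whether it is satisfiable and its lexicographically largest satisfying assignment has $\xi_k=1$.

**Theorem 3.** *For the least-index and most-negative rules, with lexicographic tie-breaking, Path, Entry and Output are $\mathrm{P^{NP}}$-complete. Hardness holds under every tie-breaking in steps 3 and 4, on uncapacitated minimum cost flow problems with three dormant arcs at the start. For Path the instances can be taken nondegenerate. For Entry and Output they can be taken primal nondegenerate with exactly two optimal bases.*

Proof: Membership is Theorem 1. For hardness, assume $k\ge2$ and put $r=k+1$.

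Let the first $2^k$ cells list the assignments in decreasing lexicographic order. On these cells, let $C_1$ mean that $\psi$ holds and $\xi_k=1$. Let $C_2$ mean that $\psi$ holds and $\xi_k=0$. In addition, make $C_2$ true on cell $2^k$ and $C_1$ true on cell $2^k+1$. Both are false elsewhere.

Both rules drive $d$ first. By Lemma 6, after this phase $e_2$ is the only dormant arc if $\psi$ is a yes-instance. If $\psi$ is a no-instance, no arc is dormant.

*Path.* Let $B^*$ be the unique optimal basis of the network without $e_2$. It is found by evaluating the circuit at $\sigma_{\rm end}$. There $F=G=-\frac14$ and $y=-\frac54$, so $e_2$ is dormant at $B^*$, while $d$ is awake.

For a yes-instance, the first phase ends at $B^*$. For a no-instance, the only visited basis at which $d$ is awake is the final one, and $e_2$ is awake there. So $B^*$ is visited exactly for yes-instances.

*Entry and Output.* In the optimum of the full network, $z$ uses $e_2$ and has value $-\frac94$. Let $\gamma$ be its exact potential there, which is within $1/20$ of $2J-\frac52$.

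Append a last minimum gate $w$, with an ordinary arc $(z,w)$ of cost $0$ and an ordinary arc $(o,w)$ of cost $\gamma$. These two costs are not perturbed. The supplies are recomputed for the new $N$.

The problem remains primal nondegenerate, and Lemmas 4 and 6 still apply. The starting basis contains $(z,w)$. There are exactly two optimal bases, and they differ in the arc chosen by $w$.

For a yes-instance, the second and last phase drives $e_2$. Throughout it, $y$ has its final potential. As long as $e_2$ is dormant, we therefore have $\pi_z>\gamma\ge\pi_w$, so $(z,w)$ is nonbasic. The last pivot brings in $e_2$. Hence the final basis contains $(o,w)$, and this arc carries positive flow.

For a no-instance there is only one phase. In its final tree, the path from $z$ to $o$ uses $d$, because otherwise $\pi_z$ would be within $1/100$ of an integer. So the last pivot, which has $\vartheta_1>0$, strictly raises $\pi_z$ to $\gamma$. By Lemma 4a), every earlier basis has $\pi_w\le\pi_z<\gamma$. Thus $(o,w)$ is never basic.

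The arc $(o,w)$ therefore enters the basis, and carries flow in the output, exactly for yes-instances. ■

For Path on nondegenerate programs, three dormant variables cannot be reduced to two unless the polynomial hierarchy collapses. Otherwise Proposition 1 would collapse the Boolean hierarchy, and Kadin's theorem [8] would apply.

Finally, we leave the choice of driving variables free. The set of latches driven before $d$ then acts as an existential guess.

**Theorem 4.** *With lexicographic tie-breaking, the following problems are $\Sigma_2^p$-complete, and they are hard already on nondegenerate uncapacitated minimum cost flow problems:*

*a) does some choice of driving variables finish within a given number of phases?*

*b) does some choice of driving variables visit a given basis?*

Proof: For membership, guess the at most $n$ driving variables and proceed as in Theorem 1.

For hardness we use the $\Sigma_2^p$-complete problem of deciding whether there is $\xi\in\{0,1\}^k$ such that $\psi(\xi,\eta)$ is false for all $\eta$ [10]. We may assume that negations in $\psi$ are applied only to variables.

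*Construction.* A cell number consists of two leading bits followed by $\eta$. Let $Q_1$, $Q_2$ and $Q_3$ be the signals of the first quarter, the second quarter and the second half of the cells. For $i=1,\dots,2k$, add the gates
$$u_i=\min(\mu,\ -\mu-1),\qquad t_i=\max(u_i,\ -\mu),$$
where the second arc of $u_i$ is a latch $f_i$.

While dormant and not driven, $f_i$ has reduced cost $-2\mu-1$. So it wakes only by being driven. The node $t_i$ is true (equal to $\mu$) while $f_i$ is dormant, and false (equal to $-\mu$) once $f_i$ is awake. During the phase of $f_i$ it stays in $[-\mu,\mu]$.

Compute $\Psi$ from $\psi$ using minima and maxima. Replace $\xi_i$ by $t_i$, its negation by $t_{k+i}$, and the literals of $\eta$ by their signals. Put
$$F=\max\big(\min(Q_1,\Psi),\ Q_2\big),\qquad G=\max\Big(\min\big(Q_2,\ \min_{i\le k}\max(t_i,t_{k+i})\big),\ Q_3\Big).$$
With $R=2k+2$, add the gates
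$$z=\min(G,\ F-1),\qquad w_j=\min(-Q_3,\ z-1)\quad(j=1,\dots,R).$$
Their second arcs are latches, called $e$ and $h_j$. While dormant and not driven, they have reduced costs
$$\bar c(e)=F-G-1,\qquad \bar c(h_j)=z+Q_3-1.$$

Outside the phase of $d$ we have $\mu\le\frac14$. Also $|F|,|G|\le\mu$ and $z\le G$, so both expressions are at most $-\frac12$. Thus $e$ and the $h_j$ start dormant, and without being driven they can wake only in the phase of $d$.

During that phase the truth values of the $t_i$ are fixed. By Lemma 4, a dormant $e$ wakes exactly when some cell has $F$ true and $G$ false. Such cells are of two kinds:

- cells of the first quarter on which $\Psi$ is true;
- all cells of the second quarter, if some pair $t_i,t_{k+i}$ is false in both members.

Let $B^*$ be the unique optimal basis of the network without $e$. At $B^*$ the arc $d$ is awake and $e$ is dormant.

*Suppose that $\xi$ is a witness.* Drive one latch of each pair so that the $t_i$ encode $\xi$, and then drive $d$. The latch $e$ stays dormant. At a cell centre in the second half we have $z=G=1$ and $Q_3=1$, so all the $h_j$ wake. Driving the remaining $f_i$ leads to $B^*$, and driving $e$ finishes the run. This takes $2k+2$ phases.

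*Suppose that there is no witness,* and consider any run. We claim that $e$ is awake at every basis with $\sigma\ge J$. This is clear if $e$ was driven before $d$. Otherwise look at the $t_i$ during the phase of $d$.

If some pair is false in both members, $e$ wakes in the second quarter. If not, choose $\xi$ all of whose true literals correspond to true nodes $t_i$. Some $\eta$ satisfies $\psi(\xi,\eta)$. By monotonicity $\Psi$ is true on the corresponding cell of the first quarter, so $e$ wakes there. This proves the claim, and in particular $B^*$ is not visited.

In the phase of $d$, for $\sigma\le J$ we have $Q_3=-\mu$ and $z\le\mu$. For $\sigma\ge J$ we have $Q_3=\mu$ and $z\le F-1=-\mu-1$. In both ranges $z+Q_3-1\le-1$. So every $h_j$ needs a phase of its own, and the run has at least $R+1>2k+2$ phases. ■

## 5. Conclusions and further directions

The build-up property gives the MBU SA a memory in which every bit can be set only once. With lexicographic tie-breaking, this keeps prediction within $\mathrm{P^{NP}}$. On networks, two such bits besides the driving arc already reach this bound for the least-index and most-negative rules. The effect is absent from the maximum flow setting of [7] because all dual infeasibilities there have the same size.

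The classification also applies to paths on the feasible polyhedron, which is the setting of [1]. On a primal nondegenerate program, the points $x^B(\theta')$ at which the pivots take place are successive vertices of a strictly improving edge path. Whether a given vertex lies on this path takes one more NP query per stage in Theorem 1. In the instances of Theorem 3 with two optimal bases, an optimal vertex lies on the path only if it is returned. So this version of the path problem is $\mathrm{P^{NP}}$-complete for the same two rules.

Our upper bounds depend on the tie-breaking being lexicographic, or on there being no ties. It remains open whether breaking ties in the ratio tests by least index can make prediction PSPACE-complete on degenerate problems. Another question is whether Theorem 3 holds for planar networks, or for the dual MBU SA on minimum cost flow problems.

## References

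[1] I. Adler, C. Papadimitriou, and A. Rubinstein. On simplex pivoting rules and complexity theory. In *Integer Programming and Combinatorial Optimization*, pages 13–24, 2014. arXiv:1404.3320.

[2] K. M. Anstreicher and T. Terlaky. A monotonic build-up simplex algorithm for linear programming. *Operations Research*, 42:556–561, 1994.

[3] G. B. Dantzig. *Linear Programming and Extensions.* Princeton University Press, 1963. (Background on the simplex method and lexicographic perturbation.)

[4] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15(1), 2019. arXiv:1311.5935.

[5] J. Fearnley and R. Savani. The complexity of the simplex method. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, pages 201–208, 2015. arXiv:1404.0605.

[6] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21:105–111, 1982.

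[7] T. Illés and R. Molnár-Szipai. Strongly polynomial primal monotonic build-up simplex algorithm for maximal flow problems. *Discrete Applied Mathematics*, 214:201–210, 2016.

[8] J. Kadin. The polynomial time hierarchy collapses if the Boolean hierarchy collapses. *SIAM Journal on Computing*, 17:1263–1282, 1988.

[9] M. W. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36:490–509, 1988.

[10] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3:1–22, 1976.

[11] T. Terlaky and S. Zhang. Pivot rules for linear programming: a survey on recent theoretical developments. *Annals of Operations Research*, 46:203–233, 1993.

[12] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
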